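\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Normal}{\mathcal N}
\newcommand{\W}{\mathcal W}
\newcommand{\WS}{\mathcal W_p^{\mathcal C^0(S)}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Sharp Depth Cutoff for the Functional Gaussian\\ Approximation of Polynomial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random network with one hidden layer of width $m$ and a polynomial activation lies within
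$O(m^{-1/2})$ of its Gaussian process, in the quadratic Wasserstein distance for the supremum
norm on any compact set. Wiederhold, Ayday and Ghoshdastidar, who proved this, left deeper
networks open. We determine how deep the result goes. For an activation of degree $r\ge2$, the
$p$-Wasserstein distance has a cutoff at depth
\[
  L_p(m)=\tfrac1r\log_r m-\log_r(p\Lambda),
\]
where $\Lambda$ is the value of a deterministic control problem for the variance map. For
ordered and critical initialisations and every $\varepsilon>0$, the functional distance is at
most $m^{-1/2+o(1)}$ up to depth $L_p(m)-\varepsilon$. From depth $L_p(m)+\varepsilon$ on it is
at least $\exp(c\,m^{1/r})$, already at a single input. Divergence beyond depth
$\frac1r\log_r m+O(1)$ holds for every choice of the initialisation variances. It is caused by a
bounded number of exceptionally large neurons in the first layers.
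\end{abstract}

\noindent\textbf{Keywords:} neural network Gaussian process, depth, Wasserstein distance, lower
bounds, large deviations

\section{Introduction}

Since the work of Neal \cite{neal}, wide networks with random weights have been studied through
their limiting Gaussian process, the NNGP. The limit exists at every fixed depth, and its kernel
is obtained by iterating one map per layer \cite{lee,matthews}. The long-run behaviour of this
iteration divides initialisations into an ordered and a chaotic phase, separated by a critical
line \cite{poole,schoenholz}. Applying this theory to a network of depth $L$ and width $m$
requires knowing for which pairs $(L,m)$ the network is close to its limit.
Table~\ref{tab:related} lists the Wasserstein bounds closest to ours.

\begin{table}[tb]
\centering\small
\begin{tabular}{@{}llllll@{}}
\toprule
\textbf{Result}&\textbf{Depth}&\textbf{Inputs}&\textbf{Metric}&\textbf{Activation}&\textbf{Bound}\\
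\midrule
\cite{bt}&fixed&finite&$\W_2$&Lipschitz&$\lesssim m^{-1/2}$\\
\cite{trevisan}&fixed&finite$^*$&$\W_p$&Lipschitz&$\lesssim m^{-1}$\\
\cite{cp}&fixed&finite$^*$&$\W_2$&polynomial growth&$\lesssim m^{-1}$\\
\midrule
\cite{ems}&$1$&sphere&$\W_1(\mathcal C^0)$&polynomial&$\lesssim m^{-1/6}$\\
\cite{klukowski}&$1$&sphere&$\W_2(L^2)$&polynomial&$\lesssim m^{-1/2}$\\
\cite{fhmnp}&fixed&ball&$\W_2(\mathcal C^k)$&smooth&$\lesssim m^{-1/8}$\\
\cite{wag}&$1$&compact&$\W_2(\mathcal C^0)$&polynomial&$\lesssim m^{-1/2}$\\
\midrule
Cor.~\ref{cor:fixed}&fixed&compact&$\W_p(\mathcal C^0)$&polynomial&$\lesssim m^{-1/2}$\\
Thm.~\ref{thm:main}(1)&$\le L_p(m)-\varepsilon$&compact&$\W_p(\mathcal C^0)$&polynomial&$\le m^{-1/2+o(1)}$\\
Thm.~\ref{thm:main}(2)&$\ge L_p(m)+\varepsilon$&one point&$\W_p$&polynomial&$\ge\exp(c\,r^L)$\\
\bottomrule
\end{tabular}
\caption{Wasserstein distance between a network and its NNGP. A star marks a non-degeneracy
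condition on the kernel. The last two rows are shown for ordered and critical initialisations.}
\label{tab:related}
\end{table}

\paragraph{Fixed Depth.}
Basteri and Trevisan \cite{bt} couple a network with its limit one layer at a time, and use a
Lipschitz activation to pass the error to the next layer. Faster rates hold on finite sets with
a non-degenerate kernel \cite{trevisan,cp}. Wiederhold, Ayday and Ghoshdastidar \cite{wag} lift
the one-layer bound to the supremum norm on a compact set. Their argument needs a polynomial
activation, and a nonlinear polynomial is not Lipschitz. They identify this conflict as the
obstacle to treating more than one hidden layer \cite[Section~4]{wag}.

\paragraph{Growing Depth.}
Expansions in $1/m$ suggest that a critically initialised network is nearly Gaussian when $L/m$
is small \cite{ryh,hanin}. Celli \cite{celli} gives finite-sample bounds with explicit
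dependence on the depth. In the other direction, the tails of a finite network become heavier
with each layer \cite{vladimirova}. Large deviation principles at speed $m$ are known at fixed
depth for activations of at most linear growth \cite{mpt,vogel}. We know of no result that
locates the depth at which the Wasserstein approximation of a polynomial network ends.

\begin{center}
\fbox{\parbox{0.93\textwidth}{The missing Lipschitz constant could be a defect of the existing
proofs, or it could reflect a real failure of the approximation. We show that the first holds
up to an explicit depth and the second holds beyond it.}}
\end{center}

\paragraph{Contribution.}
Theorem~\ref{thm:main} locates this depth up to an additive $o(1)$. Equivalently, the width
needed at depth $L$ is $(1+o(1))(p\Lambda r^L)^r$. The scale has a simple explanation. One
pre-activation of size $m^{1/(2r)}$ changes the variance of the next layer by a constant, and it
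occurs with probability $\exp(-\Theta(m^{1/r}))$. Such a change can send the variance into the
region where the variance map escapes to infinity. The output then has size
$\exp(\Theta(r^L))$. The two effects balance when $r^L$ is of order $m^{1/r}$, and $\Lambda$
records the best way of spreading such neurons over the layers. Most of the work lies in proving
that nothing else goes wrong earlier, anywhere on the input set.

Section~\ref{sec:prelim} introduces the network and the constant $\Lambda$.
Section~\ref{sec:main} states the results and reduces them to three propositions.
Section~\ref{sec:discussion} treats weaker notions of convergence and lists what remains open.
The appendices contain all proofs.

\section{Preliminaries and notes on the variance chain}\label{sec:prelim}

\paragraph{Notation.}
We write $\abs v$ for the Euclidean norm of a vector, $\abs v_\infty$ for its largest absolute
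entry, and $\abs v_1$ for the sum of its absolute entries. For a random variable,
$\norm X_k=(\E\abs X^k)^{1/k}$. For a function, $\norm h_S=\sup_{x\in S}\abs{h(x)}$. The letter
$\xi$, with or without indices, denotes independent standard Gaussians. Positive constants $c,C$
may change from line to line. They may depend on the activation, the variances, $d$, $S$ and the
parameters fixed in a statement. They never depend on $m$, $L$, the layer, or the point of $S$.

\subsection{Deep random networks and their Gaussian process limit}

Throughout, $\phi$ is a real polynomial of degree $r\ge2$, and we put $M:=m^{1/r}$.

\begin{definition}[randomly initialised deep network]\label{def:net}
For $x\in\R^d$ define vectors in $\R^m$ by
\[
  z^0(x)=W^0x+b^0,\qquad z^l(x)=W^l\phi\bigl(z^{l-1}(x)\bigr)+b^l\quad(l\ge1).
\]
All parameters are independent centred Gaussians. The entries of $W^0$ and $b^0$ have variances
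$\sigma_w^2/d$ and $\sigma_b^2$. For $l\ge1$, those of $W^l$ and $b^l$ have variances
$\tau_a^2/m$ and $\tau_c^2$. Here $\sigma_w,\tau_a>0$ and $\sigma_b,\tau_c\ge0$. The network
with $L$ hidden layers is the first coordinate $f_L:=z^L_1$.
\end{definition}

\begin{definition}[NNGP]
Let $G_l$ be the centred Gaussian process with covariance $K_l$, where
\[
  K_0(x,y)=\tfrac{\sigma_w^2}{d}\langle x,y\rangle+\sigma_b^2,\qquad
  K_l(x,y)=\tau_c^2+\tau_a^2\,\E\bigl[\phi(G_{l-1}(x))\,\phi(G_{l-1}(y))\bigr].
\]
\end{definition}

The case $L=1$ is the setting of \cite{wag}. By induction, $G_l$ can be realised as a polynomial
in $x$ of degree at most $r^l$ with Gaussian coefficients. Its variance $q_l(x):=K_l(x,x)$
satisfies $q_l=V(q_{l-1})$. The variance map $V$ and the mean squared gain $\chi$ of
\cite{poole} are
\[
  V(q)=\tau_c^2+\tau_a^2\,\E\,\phi(\sqrt q\,\xi)^2,\qquad
  \chi(q)=\tau_a^2\,\E\,\phi'(\sqrt q\,\xi)^2 .
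\]
The map $V$ is a polynomial of degree $r$ with positive leading coefficient.

\subsection{The Wasserstein distance}

Fix $p\in[1,\infty)$ and a compact set $S\subset\R^d$ on which $q_0$ is not identically zero. We
compare the two random functions in the distance
\[
  \WS(f_L,G_L)=\inf\,\bigl(\E\norm{f_L-G_L}_S^p\bigr)^{1/p},
\]
where the infimum is over couplings. For real random variables we write $\W_p$. By restriction
and the triangle inequality, every $x\in S$ satisfies
\begin{equation}\label{eq:trivial}
  \WS(f_L,G_L)\ \ge\ \W_p\bigl(f_L(x),G_L(x)\bigr)\ \ge\ \norm{f_L(x)}_p-\norm{G_L(x)}_p .
\end{equation}

\subsection{The variance chain and its escape rate}

Fix an input $x$. Put $Q_0=q_0(x)$ and $Q_l=\tau_c^2+\tau_a^2m^{-1}\abs{\phi(z^{l-1}(x))}^2$.
Given the earlier layers, the coordinates of $z^l(x)$ are independent $\Normal(0,Q_l)$. In
particular,
\begin{equation}\label{eq:pnorm}
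  \E\abs{f_L(x)}^p=\E\abs\xi^p\cdot\E Q_L^{p/2}.
\end{equation}
Write $\tau_c^2+\tau_a^2\phi(z)^2=\sum_{j=0}^{2r}B_jz^j$ and $B:=B_{2r}>0$. The sequence $(Q_l)$
is a Markov chain, which we realise as
\begin{equation}\label{eq:chain}
  Q_l=V(Q_{l-1})+\sum_{j=1}^{2r}B_j\,Q_{l-1}^{j/2}\,Y_{l,j},\qquad
  Y_{l,j}=\frac1m\sum_{i=1}^m\xi_{l,i}^{\,j}-\E\xi^j .
\end{equation}
The vectors $Y_l\in\R^{2r}$ are i.i.d. If one neuron has $\xi_{l,i}^2\approx t_lM$ and the others
are typical, then $Y_l\approx(0,\dots,0,t_l^r)$. This motivates the next definition.

\begin{definition}[escape rate and cutoff constant]\label{def:Lambda}
A \emph{control} is a finitely supported sequence $t=(t_1,t_2,\dots)$ of non-negative numbers.
Its orbit from $q\ge0$ and its escape rate are
\[
  q^t_0=q,\qquad q^t_l=V(q^t_{l-1})+B\,(t_l\,q^t_{l-1})^r,\qquad
  \Gamma(q,t)=\lim_{l\to\infty}r^{-l}\log(1+q^t_l).
\]
The cutoff constant is the largest gain in escape rate per unit of control:
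\[
  \Lambda=\sup_{x\in S}\ \sup_{t\ne0}\ \frac{\Gamma(q_0(x),t)-\Gamma(q_0(x),0)}{\abs t_1}.
\]
\end{definition}

For $t=0$, the function $\Gamma$ is the Green function of the polynomial $V$ in the sense of
complex dynamics \cite{milnor}. It vanishes on bounded orbits. Our lower bound needs no further
hypothesis. For the matching upper bound we ask that the infinite-width recursion is not too
unstable.

\begin{assumption}[moderate instability]\label{ass}
The variances $q_l(x)$ are bounded uniformly in $l\ge0$ and $x\in S$, and
\[
  \rho_*:=\limsup_{l\to\infty}\ \max_{x\in S}\
  \max\Bigl\{1,\ \abs{V'(q_l(x))},\ \sqrt{\chi(q_l(x))}\Bigr\}
  \qquad\text{satisfies}\qquad \rho_*^{3d}<r^r .
\]
\end{assumption}

We call an initialisation \emph{ordered or critical} if $q_l\to q^*$ uniformly on $S$, with
$\abs{V'(q^*)}\le1$ and $\chi(q^*)\le1$. Then $\rho_*=1$, and Assumption~\ref{ass} holds in every
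dimension. The assumption also covers the part of the chaotic phase where
$\abs{V'(q^*)}\le1$ and $1<\chi(q^*)<r^{2r/(3d)}$.

\begin{lemma}[properties of the escape rate]\label{lem:Gamma}
The limit $\Gamma(q,t)$ exists. There is $C$, independent of $q,t,l$, such that
\begin{align}
  \Gamma(q,t)&\le r^{-l}\bigl(\log(1+q^t_l)+C+2\log(1+\abs t_1)\bigr)
    &&\text{for all }l\ge0,\label{eq:G1}\\
  \abs{\Gamma(q,t)-r^{-l}\log(1+q^t_l)}&\le Cr^{-l}
    &&\text{if $t_j=0$ for all }j>l.\label{eq:G2}
\end{align}
Moreover $\Lambda>0$. Under Assumption~\ref{ass}, $\Lambda<\infty$.
\end{lemma}

\begin{remark}[examples]\label{rem:ex}
\leavevmode
\begin{enumerate}
\item Let $\phi(z)=z^2$ and $12\tau_a^2\tau_c^2<1$. Then $V(q)=\tau_c^2+3\tau_a^2q^2$ has two
fixed points $q_-<q_+$, and $\chi=\frac23V'$. If $q_0<q_+$ on $S$, then $q_l\to q_-$ and
$\rho_*=1$.
\item Let $\phi(z)=z-z^3/3$, the cubic Taylor polynomial of $\tanh$, with the critical variances
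$\tau_a=1$ and $\tau_c=0$. Then $V(q)=q-2q^2+\frac53q^3$. If $q_0<6/5$ on $S$, then $q_l\to0$ and
$\rho_*=1$.
\item Let $\phi(z)=z^r$, $\tau_c=0$ and $\tau_a^{-2}=\mu:=(2r-1)!!$, and let $q_0=1$ on $S$. Then
$V(q)=q^r$ and $\Gamma(1,t)=\sum_lr^{-l}\log(1+t_l^r/\mu)$, so that
\[
  \Lambda=\frac1{r\mu^{1/r}}\,\max_{u>0}\frac{\log(1+u^r)}u .
\]
Here $\rho_*=r$, and Assumption~\ref{ass} holds when $r>3d$.
\end{enumerate}
\end{remark}

\section{From One Hidden Layer to the Critical Depth}\label{sec:main}

\begin{theorem}[main result: sharp depth cutoff]\label{thm:main}
Let $\phi$ be a polynomial of degree $r\ge2$, suppose Assumption~\ref{ass} holds, and set
\[
  L_p(m):=\tfrac1r\log_rm-\log_r(p\Lambda).
\]
Fix $\varepsilon>0$.
\begin{enumerate}
\item[\textup{(1)}] For every $\theta>\rho_*^{3d/2}$ there is $C$ such that
\[
  \WS(f_L,G_L)\le\frac{C\,\theta^L}{\sqrt m}
  \qquad\text{whenever }1\le L\le L_p(m)-\varepsilon .
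\]
In this range the distance is therefore $O(m^{-c})$ for some $c>0$. If $\rho_*=1$, it is
$O(m^{-1/2+\eta})$ for every $\eta>0$.
\item[\textup{(2)}] There are $x\in S$, $c>0$ and $L_0$ such that
\[
  \WS(f_L,G_L)\ge\W_p\bigl(f_L(x),G_L(x)\bigr)\ge\exp(c\,r^L)
  \qquad\text{whenever }L\ge\max\{L_p(m)+\varepsilon,\,L_0\}.
\]
\end{enumerate}
\end{theorem}

Unless $L_p(m)$ is within $\varepsilon$ of an integer, a single additional layer thus takes the
distance from polynomially small to at least $\exp(c\,m^{1/r})$. Part~(2) uses one input, so it
limits finite-sample bounds as well as functional ones. Part~(1) shows that passing from single
inputs to the supremum norm costs no depth.

The proof also gives the exact size of the jump, and two statements that hold for all
initialisations.

\begin{corollary}[size of the jump]\label{cor:size}
Under Assumption~\ref{ass}, if $L\to\infty$ and $pr^L/m^{1/r}\to\lambda\in(1/\Lambda,\infty)$,
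then
\[
  r^{-L}\log\WS(f_L,G_L)\ \longrightarrow\
  H(\lambda):=\frac12\sup_{x\in S}\,\sup_t\Bigl(\Gamma(q_0(x),t)-\frac{\abs t_1}\lambda\Bigr)
  \in(0,\infty).
\]
\end{corollary}

\begin{corollary}[no initialisation avoids the divergence]\label{cor:all}
Without Assumption~\ref{ass}, there are $x\in S$ and $c,C>0$ such that
$\W_p(f_L(x),G_L(x))\ge\exp(c\,r^L)$ whenever $L\ge\frac1r\log_rm+C$.
\end{corollary}

\begin{corollary}[fixed depth]\label{cor:fixed}
Without Assumption~\ref{ass}, for every $L$ there is $C_L$ such that
$\WS(f_L,G_L)\le C_L\,m^{-1/2}$ for all $m$.
\end{corollary}

\subsection{Proof Sketch}

The proof has three parts. The first two concern the moments of the chain \eqref{eq:chain}, and
the third concerns typical realisations of the whole function. Details are in
Appendix~\ref{app:main}.

\paragraph{Realising a control.}
Planting one large neuron in each layer where $t_l>0$ has probability about
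$\exp(-M\abs t_1/2)$, and makes the chain follow the controlled orbit.

\begin{proposition}[large moments]\label{prop:lower}
Let $\lambda>0$ and $x\in S$, and let $t$ be a control with $\Gamma(q_0(x),t)>0$. Then
\[
  \liminf_{L\to\infty}\ \min_{m:\ \lambda M\le pr^L}\ r^{-L}\log\norm{f_L(x)}_p
  \ \ge\ \frac12\Bigl(\Gamma(q_0(x),t)-\frac{\abs t_1}\lambda\Bigr).
\]
\end{proposition}

\paragraph{Excluding all other deviations.}
We split according to the first layer $l$ at which the chain leaves a tube around $(q_l)$. The
logarithm of the possible gain is $O(Mr^{-l})$. The logarithmic cost is at least of order
$M\rho^{-l/r}$, for $\rho$ slightly above $\rho_*$. Late exits are therefore negligible. Early
exits are governed by a finite-dimensional Laplace bound, in which only the controls of
Definition~\ref{def:Lambda} have finite cost.

\begin{proposition}[bounded moments]\label{prop:upper}
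Suppose Assumption~\ref{ass} holds and $0<\lambda<1/\Lambda$. Then
$\sup_{x\in S}\norm{f_L(x)}_p\le C$ whenever $pr^L\le\lambda M$.
\end{proposition}

\paragraph{Coupling without a Lipschitz constant.}
We couple layer by layer, following \cite{bt}. At each input we track two errors: the difference
of the two variances, and the standard deviation of the difference. To first order they obey a
triangular system with diagonal entries $V'$ and $\sqrt\chi$, and these replace the Lipschitz
constant. We then pass to the supremum norm through a norm equivalence for polynomials, as in
\cite{wag}. Used directly, this step would lose a factor $r^{dL}$. Applied to the $k$-th power
of the error, it loses only $r^{dL/k}$.

\begin{proposition}[typical error]\label{prop:coupling}
Suppose Assumption~\ref{ass} holds and $\theta>\rho_*^{3d/2}$. For all $m$ and $L$ there is a
coupling of $f_L$ and $G_L$ such that, for every $k\ge1$,
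\[
  \bigl\lVert\min\{1,\norm{f_L-G_L}_S\}\bigr\rVert_k\le C_k\,\theta^L/\sqrt m .
\]
\end{proposition}

\paragraph{Completing the proof of Theorem~\ref{thm:main}.}
Part~(2) is Proposition~\ref{prop:lower} combined with \eqref{eq:trivial}. Below the cutoff,
Proposition~\ref{prop:coupling} shows that the error exceeds $1$ with probability smaller than
any power of $m$. Proposition~\ref{prop:upper}, used with an exponent slightly above $p$, makes
the contribution of this event negligible.

\section{Discussion}\label{sec:discussion}

\paragraph{Weaker metrics.}
The cutoff is produced by rare events, and Proposition~\ref{prop:coupling} remains informative
beyond it. Convergence in law can last much longer. With a bias it also ends, through the same
mechanism. The following is proved in Appendix~\ref{app:law}.

\begin{proposition}[convergence in law]\label{prop:law}
Let $\tau_c>0$, and suppose $q_l(x)\to q^*$ with $\abs{V'(q^*)}<1$. There are $c,C>0$ such that
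the following holds as $m,L\to\infty$. If $L\le\exp(c\,m^{1/r})$, then $f_L(x)$ converges in law
to $\Normal(0,q^*)$. If $L\ge\exp(C\,m^{1/r})$, then $\abs{f_L(x)}\to\infty$ in probability.
\end{proposition}

\paragraph{Finite-width expansions.}
For the critically initialised cubic of Remark~\ref{rem:ex}, Theorem~\ref{thm:main} with $p=2$
shows that $\E f_L(x)^2$ diverges at depths of order $\log m$, where $L/m\to0$. Hence moment
expansions in $1/m$, as in \cite{ryh,hanin}, cannot have remainders controlled by $L/m$ for all
activations of polynomial growth. This is consistent with their validity at each fixed depth.

\paragraph{Strongly unstable initialisations.}
Part~(1) needs some restriction on $\rho_*$. In the third example of Remark~\ref{rem:ex} with
$r=2$, we have $\log Q_L=\sum_l2^{L-l}\log(1+Y_{l,4}/3)$, a sum of independent terms. If
$m\sim C4^L$, the first term has a non-degenerate Gaussian limit. So $Q_L$ does not concentrate,
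however large $C$ is. In this example $\rho_*^2=r^r$. We have not optimised the exponent $3d$ in
Assumption~\ref{ass}.

\paragraph{Sharpness of the rate.}
The location of the cutoff and the growth exponent beyond it are exact. We do not claim that the
rate $m^{-1/2+o(1)}$ below the cutoff is optimal. The window $L-L_p(m)\to0$ is also left open.

\section*{AI Disclosure}
This paper, including its proofs, was written by Claude (Anthropic).

\appendix

\section{Auxiliary results}

We use two standard inequalities for $k\ge2$. By \emph{hypercontractivity}, a polynomial $X$ of
degree at most $r$ in any number of jointly Gaussian variables satisfies
$\norm X_k\le C_{k,r}\norm X_2$ \cite[Chapter~5]{janson}. By the \emph{Marcinkiewicz--Zygmund
inequality}, the average $\bar X$ of $m$ independent copies of $X$ satisfies
$\norm{\bar X-\E X}_k\le C_k\norm X_k/\sqrt m$.

The first lemma is the classical Fekete construction; see \cite{bbcl}.

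\begin{lemma}[norming points]\label{lem:fekete}
For integers $D,k\ge1$ there are $x_1,\dots,x_N\in S$, with $N\le(kD+1)^d$, such that
$\norm P_S^k\le\sum_j\abs{P(x_j)}^k$ for every polynomial $P$ of degree at most $D$.
\end{lemma}

\begin{proof}
Take a basis $P_1,\dots,P_N$ of the restrictions to $S$ of the polynomials of degree at most
$kD$. Choose points of $S$ that maximise $\abs{\det(P_i(x_j))}$. By Cramer's rule the Lagrange
basis at these points is bounded by $1$ on $S$. Expand $P^k$ in this basis.
\end{proof}

The next lemma is a form of Nagaev's principle of a single large summand \cite{nagaev}.

\begin{lemma}[tails of one layer]\label{lem:tail}
Let $X$ be one of the variables $\pm\xi^j$, $1\le j\le2r$, and let $\bar X$ be the average of $m$
independent copies. Let $0<a<1/2$ if $X=\xi^{2r}$, and let $a>0$ be arbitrary otherwise. Then
\begin{equation}\label{eq:tail}
  \Prob(\bar X-\E X\ge s)\le Cm\exp(-aMs^{1/r})\qquad\text{for all }s\ge Cm^{-1/3}.
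\end{equation}
Consequently, for $s\ge Cm^{-1/3}$ and $k\ge1$,
\begin{equation}\label{eq:Y}
  \Prob(\abs{Y_l}_\infty\ge s)\le Cm\exp(-Ms^{1/r}/4),\qquad
  \bigl\lVert\abs{Y_l}_\infty\bigr\rVert_k\le C(1+k/M)^r ,
\end{equation}
with $C$ independent of $s$ and $k$.
\end{lemma}

\begin{proof}
Choose $a'>a$ in the allowed range, so that $C_1:=\E[(1+X^2)\exp(a'X_+^{1/r})]<\infty$. Put
$y=ms$ and $h=a'y^{1/r-1}$. Then $h\min(X,y)\le a'X_+^{1/r}$. The inequality
$e^u\le1+u+u^2e^{u_+}$ gives $\E e^{h\min(X,y)}\le\exp(h\E X+C_1h^2)$. Hence
\begin{align*}
  \Prob(\bar X-\E X\ge s)&\le m\,\Prob(X>y)+\exp(-hy+C_1mh^2)\\
  &\le C_1m\,e^{-a'y^{1/r}}+\exp\bigl(-a'y^{1/r}(1-C_1a'my^{1/r-2})\bigr).
\end{align*}
If $s\ge Cm^{-1/3}$ with $C\ge1$, then $y^{2-1/r}\ge y^{3/2}\ge C^{3/2}m$. Taking $C$ large
proves \eqref{eq:tail}, and a union bound gives the first part of \eqref{eq:Y}. Since
$m\le Ce^{M/8}$, the variable $Z=M\abs{Y_l}_\infty^{1/r}$ satisfies $\Prob(Z\ge u)\le Ce^{-u/8}$
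for $u\ge CM$. Thus $\norm Z_{rk}\le C(M+k)$, which is the second part.
\end{proof}

Let $Z$ be a real and $\Delta$ a real or complex random variable, jointly centred Gaussian, and
let $q=\E Z^2$. We measure the perturbation $\Delta$ before and after one infinitely wide layer
by
\begin{align*}
  \alpha&=\E(Z+\Delta)^2-q, & \beta&=\norm\Delta_2,\\
  \alpha'&=\tau_a^2\,\E\bigl[\phi(Z+\Delta)^2-\phi(Z)^2\bigr], &
  \beta'&=\tau_a\norm{\phi(Z+\Delta)-\phi(Z)}_2 .
\end{align*}

\begin{lemma}[propagation]\label{lem:prop}
Suppose Assumption~\ref{ass} holds and let $\rho>\rho_*$. There are $0<\delta\le\omega\le1$ and
numbers $\rho_l\ge\rho$, equal to $\rho$ for all large $l$, such that the following holds for
all $x\in S$.
\begin{enumerate}
\item[\textup{(1)}] If $q=q_l(x)$ and $\abs\alpha+\omega\beta\le\delta$, then
$\abs{\alpha'}+\omega\beta'\le\rho_l(\abs\alpha+\omega\beta)$.
\item[\textup{(2)}] Let $w_0=q_0(x)$ and $w_j=V(w_{j-1})+\eta_j$. If $l$ is the first index with
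$\abs{w_l-q_l(x)}>\delta$, then $\max_{j\le l}\abs{\eta_j}\ge c\rho^{-l}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The values $q=q_l(x)$ are bounded. Suppose $\abs\alpha,\beta\le1$. Wick's formula, which also
holds for complex Gaussians, gives $\alpha'=V(q+\alpha)-V(q)$. Moreover,
\begin{equation}\label{eq:alpha}
  \abs{V(q+\alpha)-V(q)}\le\abs{V'(q)}\abs\alpha+C_1\abs\alpha^2 .
\end{equation}
By Taylor's formula, $\phi(Z+\Delta)-\phi(Z)-\phi'(Z)\Delta$ has $L^2$ norm at most $C\beta^2$.
Put $g=\tau_a^2(\phi')^2$. Gaussian integration by parts, applied to the real and imaginary
parts of $\Delta$, gives
\[
  \E\bigl[g(Z)\abs\Delta^2\bigr]=\chi(q)\beta^2+\abs{\E Z\Delta}^2\,\E g''(Z).
\]
Since $2\abs{\E Z\Delta}\le\abs\alpha+\beta^2$, we obtain, after enlarging $C_1$,
\begin{equation}\label{eq:beta}
  \beta'\le\sqrt{\chi(q)}\,\beta+C_1(\abs\alpha+\beta^2).
\end{equation}
Choose $\omega\le1$ with $2C_1\omega<\rho-\rho_*$. Put $\delta=\omega^2$ and
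\[
  \rho_l=\max\Bigl\{\rho,\ 2C_1\omega+\max_{x\in S}\max\bigl\{\abs{V'(q_l(x))},
  \sqrt{\chi(q_l(x))}\bigr\}\Bigr\}.
\]
In (1) we have $\abs\alpha,\beta\le\omega$, so the claim follows from \eqref{eq:alpha} and
\eqref{eq:beta}. In (2), \eqref{eq:alpha} gives
$\abs{w_j-q_j}\le\rho_{j-1}\abs{w_{j-1}-q_{j-1}}+\abs{\eta_j}$ for $j\le l$. Any product of $n$
consecutive $\rho_j$ is at most $C\rho^n$, and $\rho>1$. Hence
$\delta<C\rho^l\max_{j\le l}\abs{\eta_j}$.
\end{proof}

The last lemma is deterministic. Gram--Schmidt couplings are familiar from the comparison of
Gaussian and Haar orthogonal matrices \cite{jiang}.

\begin{lemma}[Gram--Schmidt]\label{lem:gs}
Let $v_1,\dots,v_N\in\R^m\subset\R^{m+N}$, and let $a_j$ be the Frobenius distance from the Gram
matrix of $v_1,\dots,v_j$ to the identity. There are orthonormal $o_1,\dots,o_N\in\R^{m+N}$,
depending measurably on the $v_j$, with $\abs{v_j-o_j}\le5a_j$ for all $j$.
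\end{lemma}

\begin{proof}
Let $w_j$ be the projection of $v_j$ onto the span of $v_1,\dots,v_{j-1}$. Let $o_j$ be the
normalisation of $v_j-w_j$, or the $(m+j)$-th coordinate vector if $v_j=w_j$. Always
$\bigl\lvert\abs{v_j}-1\bigr\rvert\le a_j$. If $a_j>1/2$, then $\abs{v_j-o_j}\le2+a_j\le5a_j$.
Otherwise the Gram matrix has all eigenvalues at least $1/2$, so $\abs{w_j}\le\sqrt2\,a_j$. In
that case $\abs{v_j-o_j}\le2\abs{w_j}+\bigl\lvert\abs{v_j}-1\bigr\rvert\le4a_j$.
\end{proof}

\section{Proofs of Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:Gamma}]
On $[0,\infty)$ we have $V\ge0$, so $c(1+q)^r\le1+V(q)\le C(1+q)^r$. Therefore
\[
  -C\le\log(1+q^t_j)-r\log(1+q^t_{j-1})\le C+r\log(1+t_j).
\]
Multiplying by $r^{-j}$ and summing over $j>l$ gives the existence of the limit, \eqref{eq:G1}
and \eqref{eq:G2}. If $q>0$ and $t=(t_1,0,\dots)$, then $\Gamma(q,t)\to\infty$ as
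$t_1\to\infty$, by \eqref{eq:G2}. Hence $\Lambda>0$.

Under Assumption~\ref{ass}, choose $\rho\in(\rho_*,r^r)$, and let $q=q_0(x)$ with $x\in S$. If
$\abs{q_l^t-q_l(x)}\le\delta$ for all $l$, then $\Gamma(q,t)=0$. Otherwise let $l$ be the first
index at which this fails. Lemma~\ref{lem:prop}(2) gives $\abs t_1^r\ge c\rho^{-l}$. Now
\eqref{eq:G1} at index $l-1$ yields
\[
  \Gamma(q,t)\le Cr^{-l}(1+\abs t_1)\le Cr^{-l}(\rho^{l/r}+1)\abs t_1\le C\abs t_1 .\qedhere
\]
\end{proof}

\section{Proofs of Section~\ref{sec:main}}\label{app:main}

\subsection{Moments of the variance chain}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{Step 1 (a large variance keeps growing).}
For large $\abs z$ we have $\phi(z)^2\ge cz^{2r}$. So there are $c_1\in(0,1]$ and $R\ge1/c_1$
with the following property. If $Q_{l-1}\ge R$ and at least half of the $\abs{\xi_{l,i}}$ exceed
$1/2$, then $Q_l\ge c_1Q_{l-1}^r$. In that case $Q_l\ge R$ and $c_1Q_l\ge(c_1Q_{l-1})^r$. Since
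$\Prob(\abs\xi>1/2)>1/2$, the condition on the $\xi_{l,i}$ has probability at least $1/2$ for
every $m$. Hence, for $n\le L$,
\begin{equation}\label{eq:grow}
  \Prob\bigl(Q_L\ge(c_1Q_n)^{r^{L-n}}\bigm|Q_n\bigr)\ge2^{-L}\qquad\text{on }\{Q_n\ge R\}.
\end{equation}

\emph{Step 2 (following the control).}
Since $\Gamma(q_0(x),t)>0$, we have $q_n^t\to\infty$. Fix $n\ge2$ beyond the support of $t$, with
$q^t_n\ge2R$. The event
\[
  \bigl\{\sqrt{t_lM}\le\xi_{l,1}\le\sqrt{t_lM}+1\ \text{ for all }l\le n\bigr\}
\]
has probability at least $\exp(-M\abs t_1/2-C_n\sqrt M)$. Conditionally on it,
$Y_l\to(0,\dots,0,t_l^r)$ in probability as $m\to\infty$, by the law of large numbers for the
other neurons. So $Q_n\to q^t_n$ in conditional probability. After enlarging $C_n$,
\begin{equation}\label{eq:follow}
  \Prob(Q_n\ge q_n^t/2)\ge\exp\bigl(-M\abs t_1/2-C_n\sqrt M\bigr)
\end{equation}
for all large $m$.

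The left side of \eqref{eq:follow} is positive for every $m$. Indeed, $q_0(x)=V(0)=0$ would force
$\Gamma(q_0(x),t)=0$, so $\Prob(Q_1>0)>0$. Moreover $Q_l$ is unbounded whenever
$\Prob(Q_{l-1}>0)>0$. Enlarging $C_n$ once more, \eqref{eq:follow} holds for all $m$.

\emph{Step 3 (conclusion).}
By \eqref{eq:grow} and \eqref{eq:follow},
\[
  \log\E Q_L^{p/2}\ge\tfrac p2\,r^{L-n}\log(c_1q^t_n/2)-\tfrac12M\abs t_1-C_n\sqrt M-L\log2 .
\]
Insert $M\le pr^L/\lambda$, divide by $pr^L$ and use \eqref{eq:pnorm}. Then let $L\to\infty$, and
finally $n\to\infty$.
\end{proof}

For the converse we begin with a crude estimate. By \eqref{eq:chain},
\begin{equation}\label{eq:onestep}
  1+Q_l\le C(1+\abs{Y_l}_\infty)(1+Q_{l-1})^r .
\end{equation}
Iterating this bounds $1+Q_L$ by
$(1+Q_l)^{r^{L-l}}\prod_{l<j\le L}\bigl(C(1+\abs{Y_j}_\infty)\bigr)^{r^{L-j}}$. The factors are
independent, and $\sum_{l<j\le L}r^{L-j}\le r^{L-l}$. By \eqref{eq:Y}, and Jensen's inequality
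when $k<1$, we have $\E(1+\abs{Y_j}_\infty)^k\le C^k$ for $0<k\le\lambda M$. So for each
$\lambda>0$ there is $C_\lambda\ge1$ with
\begin{equation}\label{eq:crude}
  \E\bigl[(1+Q_L)^s\bigm|Y_1,\dots,Y_l\bigr]\le\bigl(C_\lambda(1+Q_l)\bigr)^{sr^{L-l}}
  \qquad\text{if }0<sr^L\le\lambda M,\ \ 0\le l\le L .
\end{equation}
Using \eqref{eq:crude} only after layer $n$ costs $O(Mr^{-n})$ in the exponent. This reduces the
problem to finitely many layers, where the usual proof of Varadhan's lemma applies.

\begin{lemma}[Laplace bound]\label{lem:laplace}
For $\lambda>0$ there is $C_2$ such that the following holds for all fixed $n\ge1$ and $s\ge0$.
As $m\to\infty$, uniformly over $x\in S$ and over $L\ge n$ with $pr^L\le\lambda M$,
\[
  \frac1M\log\E\Bigl[Q_L^{p/2};\ \max_{l\le n}\abs{Y_l}_\infty\ge s^r\Bigr]\le\sigma+o(1),
\]
where
\[
  \sigma:=\frac12\sup_{x'\in S,\ \abs t_1\ge s}\bigl(\lambda\Gamma(q_0(x'),t)-\abs t_1\bigr)
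  +C_2r^{-n}.
\]
\end{lemma}

\begin{proof}
The number $\sigma$ is finite by \eqref{eq:G1} with $l=0$.

\emph{Step 1 (reduction to $n$ layers).}
For $y=(y_1,\dots,y_n)\in(\R^{2r})^n$, let $F(q,y)$ be the result of $n$ steps of
\eqref{eq:chain} from $q$, with $y_l$ in place of $Y_l$. We take a positive part after each step,
so that $F$ is defined and continuous everywhere. Put
\[
  g(y)=\tfrac\lambda2\,r^{-n}\log\Bigl(C_\lambda\bigl(1+\max_{x'\in S}F(q_0(x'),y)\bigr)\Bigr),
  \qquad D=\{y:\abs y_\infty\ge s^r\},
\]
and $Y=(Y_1,\dots,Y_n)$. By \eqref{eq:crude}, the expectation in the statement is at most
$\E[e^{Mg(Y)};Y\in D]$. This bound depends on neither $x$ nor $L$.

\emph{Step 2 (the cost of a deviation).}
Set $J(y)=\abs t_1/2$ if $y_l=(0,\dots,0,t_l^r)$ for all $l\le n$, where $t$ is a control
supported in $\{1,\dots,n\}$. Set $J(y)=\infty$ otherwise. By \eqref{eq:tail} and the
independence of the layers, for every $y$ and every $a<J(y)$ there is a neighbourhood $U$ of $y$
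with $\Prob(Y\in U)\le e^{-aM}$ for all large $m$.

If $y\in D$ and $J(y)<\infty$, then $\abs t_1\ge s$ and $F(q,y)=q^t_n$. So \eqref{eq:G2} gives
$g-J\le\sigma$ on $D$, with a constant $C_2$ that does not depend on $n$ or $s$.

\emph{Step 3 (covering).}
Fix $\eta,R>0$. By Step~2 and the continuity of $g$, each $y\in D$ has a neighbourhood $U$ with
$\E[e^{Mg(Y)};Y\in U]\le e^{M(\sigma+\eta)}$ for large $m$. Finitely many of these cover
$D\cap\{\abs y_\infty\le R\}$. Next, \eqref{eq:onestep} and \eqref{eq:Y} give
$\E e^{2Mg(Y)}\le e^{CM}$. By Cauchy--Schwarz and \eqref{eq:Y}, the region $\abs Y_\infty>R$
contributes at most $C\sqrt{nm}\,\exp(CM-MR^{1/r}/8)$. If $R$ is large, this is at most
$e^{M\sigma}$ for large $m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
By \eqref{eq:pnorm} it suffices to bound $\E Q_L^{p/2}$. For bounded $L$ this follows from
\eqref{eq:crude} with $l=0$. We may therefore assume that $L$, and hence $m$, is large. Choose
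$\rho>\rho_*$ with $\rho^3<r^r$. Since $r^L\le CM$, we have $\rho^L=o(m^{1/3})$.

Let $T$ be the first $l$ with $\abs{Q_l-q_l(x)}>\delta$. On $\{T>L\}$ we have $Q_L\le C$. For
$j\le T$, \eqref{eq:chain} gives $\abs{Q_j-V(Q_{j-1})}\le C\abs{Y_j}_\infty$. By
Lemma~\ref{lem:prop}(2),
\begin{equation}\label{eq:exit}
  T=l\quad\Longrightarrow\quad\max_{j\le l}\abs{Y_j}_\infty\ge c_0\,\rho^{-l}.
\end{equation}

\emph{Step 1 (late exits).}
For $l\le L$, the threshold in \eqref{eq:exit} lies in the range of \eqref{eq:Y}. Hence
$\Prob(T=l)\le CLm\exp(-cM\rho^{-l/r})$. On $\{T\ge l\}$ we have $Q_{l-1}\le C$, so
\eqref{eq:crude} gives $\E[Q_L^p;T\ge l]\le\exp(CMr^{-l})$. By Cauchy--Schwarz,
\[
  \E\bigl[Q_L^{p/2};T=l\bigr]\le C\sqrt{Lm}\,\exp\bigl(CMr^{-l}-cM\rho^{-l/r}\bigr).
\]
Since $\rho^{1/r}<r$, there is a constant $l_0$ such that the exponent is at most
$-\frac c2M\rho^{-l/r}$ for $l>l_0$. Also $M\rho^{-l/r}\ge M^{2/3}$ for $l\le L$ and large $m$.
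As $L=O(\log m)$, the sum of these terms over $l_0<l\le L$ is $o(1)$.

\emph{Step 2 (early exits).}
Define $s>0$ by $s^r=c_0\rho^{-l_0}$. The uncontrolled orbits are bounded, so
$\Gamma(q_0(x'),t)\le\Lambda\abs t_1$ for $x'\in S$. The exponent in Lemma~\ref{lem:laplace}
therefore satisfies
\[
  \sigma\le-\tfrac12(1-\lambda\Lambda)s+C_2r^{-n}.
\]
This is negative for a large fixed $n\ge l_0$. By \eqref{eq:exit} and that lemma,
$\E[Q_L^{p/2};T\le l_0]=o(1)$. All estimates are uniform in $x\in S$.
\end{proof}

\subsection{The coupling}

Fix $\rho>\rho_*$, and take $\omega,\delta,\rho_l$ from Lemma~\ref{lem:prop}. For $l\ge1$ put
$X_l(x)=\tau_a\phi(G_{l-1}(x))$. This is a polynomial in $x$ of degree at most $r^l$. Its
coefficients span a finite-dimensional subspace $\mathcal H_l\subset L^2(\Prob)$. Every element
of $\mathcal H_l$ is a polynomial of degree at most $r$ in the Gaussian coefficients of
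$G_{l-1}$, so the hypercontractivity constants on $\mathcal H_l$ do not depend on $l$. The
dimension of $\mathcal H_l$ may be of order $r^{dl}$, but far fewer directions matter.

\begin{lemma}[ordered basis]\label{lem:basis}
The space $\mathcal H_l$ has an orthonormal basis $\psi_1,\dots,\psi_N$ in which
$X_l(x)=\sum_ju_j(x)\psi_j$ satisfies
\[
  \sum_jj\,\abs{u_j(x)}\le C\rho^{3dl/2}\qquad\text{for all }x\in S .
\]
\end{lemma}

\begin{proof}
\emph{Step 1 (a complex neighbourhood).}
Extend all polynomials to $\mathbb C^d$. The recursion for the kernels is a polynomial identity,
so it persists there. Let $x\in S$ and $w\in\mathbb C^d$ with $\abs{w-x}_\infty\le1$. Let
$(\alpha_j,\beta_j)$ belong to $Z=G_j(x)$ and $\Delta=G_j(w)-G_j(x)$. Then
$(\alpha_{j+1},\beta_{j+1})=(\alpha_j',\beta_j')$, and
$\abs{\alpha_0}+\omega\beta_0\le C\abs{w-x}_\infty$.

Put $R_l=c\rho^{-l}$ with $c$ small. If $\abs{w-x}_\infty\le R_l$, then Lemma~\ref{lem:prop}(1)
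and induction give $\abs{\alpha_j}+\omega\beta_j\le\delta$ for all $j\le l$. Hence
$\norm{X_l(w)-X_l(x)}_2=\beta_l\le1$, and so $\norm{X_l(w)}_2\le C$.

\emph{Step 2 (local Taylor expansions).}
Cover $S$ by at most $C\rho^{dl}$ cubes of half-side $R_l/2$, centred at points $x_a\in S$. Let
$E_n\subset\mathcal H_l$ be spanned by the partial derivatives of $X_l$ of order at most $n$ at
all the centres. These spaces increase to $\mathcal H_l$, and
$N_n:=\dim E_n\le C\rho^{dl}(n+1)^d$.

If $x$ lies in the cube around $x_a$, then $\zeta\mapsto X_l(x_a+\zeta(x-x_a))$ is bounded in
$L^2$ on the complex disc $\abs\zeta\le2$. By Cauchy's estimates, $X_l(x)$ is within $C2^{-n}$ of
$E_n$. Choose the basis so that its first $N_n$ vectors span $E_n$, for every $n$. With
$N_{-1}=0$, Cauchy--Schwarz gives
\[
  \sum_{N_{n-1}<j\le N_n}j\,\abs{u_j(x)}\le CN_n^{3/2}2^{-n}.
\]
Summing over $n\ge0$ proves the lemma.
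\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
Choose $\rho>\rho_*$ such that $\theta_1:=\rho^{3d/2}<\theta$.

\emph{Step 1 (construction).}
Together with the network we build $\R^m$-valued functions $g^l$ whose coordinates are
independent copies of $G_l$. Start with $g^0=z^0$. Given layer $l-1$, evaluate the basis of
Lemma~\ref{lem:basis} on each copy:
\[
  v_j=m^{-1/2}\bigl(\psi_j(g^{l-1}_1),\dots,\psi_j(g^{l-1}_m)\bigr)\in\R^m\subset\R^{m+N}.
\]
Let $o_j$ be the orthonormal vectors of Lemma~\ref{lem:gs}, and set
\[
  \tilde v^l(x)=\frac{\tau_a}{\sqrt m}\phi(z^{l-1}(x)),\qquad
  v^l(x)=\frac{\tau_a}{\sqrt m}\phi(g^{l-1}(x))=\sum_ju_j(x)v_j,\qquad
  o^l(x)=\sum_ju_j(x)o_j .
\]
Take a fresh $m\times(m+N)$ standard Gaussian matrix $\Xi^l$ and a fresh bias $b^l$. Define
\[
  z^l(x)=\Xi^l\tilde v^l(x)+b^l,\qquad g^l(x)=\Xi^lo^l(x)+b^l .
\]
Then $(z^l)$ is the network of Definition~\ref{def:net}. Given the earlier layers, the
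coordinates of $g^l$ are independent centred Gaussian processes with covariance
$\tau_c^2+\sum_ju_j(x)u_j(y)=K_l(x,y)$. We couple $f_L=z^L_1$ with $G_L=g^L_1$.

\emph{Step 2 (the error created in one layer).}
Each $\langle v_i,v_j\rangle$ is an average of $m$ independent copies of $\psi_i\psi_j$. By
hypercontractivity and Marcinkiewicz--Zygmund, the numbers $a_j$ of Lemma~\ref{lem:gs} satisfy
$\norm{a_j}_k\le C_kj/\sqrt m$ for $k\ge2$. Lemmas~\ref{lem:gs} and~\ref{lem:basis} then give
\begin{equation}\label{eq:fresh}
  \bigl\lVert\,\abs{v^l(x)-o^l(x)}\,\bigr\rVert_k\le C_k\,\theta_1^l/\sqrt m\qquad(x\in S).
\end{equation}

\emph{Step 3 (propagation).}
Fix $x\in S$. Given the layers before $l$, the $m$ pairs
$(Z,\Delta)=(g_i^l(x),z_i^l(x)-g_i^l(x))$ are i.i.d.\ centred Gaussian. Their parameters are
$q=q_l(x)$ and
\[
  \alpha_l=Q_l-q_l(x),\qquad\beta_l=\abs{\tilde v^l(x)-o^l(x)},\qquad\alpha_0=\beta_0=0 .
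\]
Put $e_l=\abs{\alpha_l}+\omega\beta_l$. Condition on these earlier layers, and suppose
$e_l\le\delta$.

The number $\alpha_{l+1}$ is an average of $m$ i.i.d.\ variables with mean $\alpha_l'$ and
bounded moments. The number $\abs{\tilde v^{l+1}(x)-v^{l+1}(x)}^2$ is an average of $m$ i.i.d.\
variables with mean $(\beta_l')^2$. By hypercontractivity, the latter variables have $L^k$ norm
at most $C_k(\beta'_l)^2$. Also $\beta_l'\le C$, and $\abs{u-\beta}\le\abs{u^2-\beta^2}/\beta$
for $u\ge0$ and $\beta>0$. It follows that both
\[
  \abs{\alpha_{l+1}-\alpha_l'}\qquad\text{and}\qquad
  \bigl\lvert\,\abs{\tilde v^{l+1}(x)-v^{l+1}(x)}-\beta_l'\,\bigr\rvert
\]
have conditional $L^k$ norm at most $C_k/\sqrt m$. (The second vanishes if $\beta'_l=0$.)

Let $\zeta_{l+1}$ be the sum of these two quantities and $\abs{v^{l+1}(x)-o^{l+1}(x)}$,
multiplied by the indicator of $\{e_l\le\delta\}$. By Lemma~\ref{lem:prop}(1) and
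\eqref{eq:fresh},
\[
  e_{l+1}\le\rho_le_l+\zeta_{l+1}\ \text{ on }\{e_l\le\delta\},\qquad
  \norm{\zeta_{l+1}}_k\le C_k\theta_1^{l+1}/\sqrt m .
\]
Define $\mathcal E_0=0$ and $\mathcal E_{l+1}=\rho_l\mathcal E_l+\zeta_{l+1}$. Since
$\theta_1>\rho$, we have $\norm{\mathcal E_L}_k\le C_k\theta_1^L/\sqrt m$. The sequence
$(\mathcal E_l)$ is non-decreasing, so on $\{\mathcal E_L\le\delta\}$ induction gives
$e_l\le\mathcal E_l$ for all $l\le L$. In every case, therefore,
$\min\{1,\beta_L\}\le\mathcal E_L/\delta$. The difference $P=f_L-G_L$ is conditionally
$\Normal(0,\beta_L^2)$ at $x$. Hence
\begin{equation}\label{eq:pointwise}
  \bigl\lVert\min\{1,\abs{P(x)}\}\bigr\rVert_k\le C_k\theta_1^L/\sqrt m\qquad(x\in S).
\end{equation}

\emph{Step 4 (lifting).}
The coupling does not depend on $x$, and $P$ is a polynomial of degree at most $r^L$. For integer
$k$, Lemma~\ref{lem:fekete} gives $\min\{1,\norm P_S\}^k\le\sum_j\min\{1,\abs{P(x_j)}\}^k$. With
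\eqref{eq:pointwise},
\[
  \bigl\lVert\min\{1,\norm P_S\}\bigr\rVert_k\le(kr^L+1)^{d/k}\,C_k\theta_1^L/\sqrt m .
\]
This proves the claim once $r^{d/k}\theta_1\le\theta$. Smaller $k$ follow from the monotonicity
of $L^k$ norms.
\end{proof}

\subsection{The theorem and its corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (1).}
The condition $L\le L_p(m)-\varepsilon$ reads $pr^L\le\lambda M$ with
$\lambda=r^{-\varepsilon}/\Lambda$. In this range $\theta^L\le Cm^{(\log_r\theta)/r}$. By
Assumption~\ref{ass} we may decrease $\theta$ so that $\theta^2<r^r$. Then
$\theta^L/\sqrt m\le Cm^{-c}$. If $\rho_*=1$, we may take $\theta$ arbitrarily close to $1$. So
the last two assertions follow from the displayed bound, which we now prove.

Let $P=f_L-G_L$ under the coupling of Proposition~\ref{prop:coupling}. Markov's inequality gives
$\Prob(\norm P_S>1)\le C_km^{-ck}$ for every $k$. Put $p'=pr^{\varepsilon/2}$.
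Proposition~\ref{prop:upper}, with $p'$ and $\lambda r^{\varepsilon/2}$ in place of $p$ and
$\lambda$, gives $\sup_{x\in S}\norm{P(x)}_{p'}\le C$. By Lemma~\ref{lem:fekete} with $k=1$,
\[
  \bigl\lVert\norm P_S\bigr\rVert_{p'}\le C(r^L+1)^d\le Cm^{d/r}.
\]
H\"older's inequality now yields
\begin{equation}\label{eq:holder}
  \bigl\lVert\norm P_S\bigr\rVert_p
  \le\bigl\lVert\min\{1,\norm P_S\}\bigr\rVert_p
  +\bigl\lVert\norm P_S\bigr\rVert_{p'}\;\Prob(\norm P_S>1)^{1/p-1/p'}.
\end{equation}
The first term is at most $C\theta^L/\sqrt m$. For a large fixed $k$, the second is at most
$C/\sqrt m$.

\emph{Part (2).}
The condition $L\ge L_p(m)+\varepsilon$ reads $pr^L\ge\lambda M$ with
$\lambda=r^\varepsilon/\Lambda$. Since $\lambda\Lambda>1$, there are $x\in S$ and a control $t$
with
\[
  \Gamma(q_0(x),t)-\abs t_1/\lambda>\Gamma_0:=\Gamma(q_0(x),0)\ge0 .
\]
By Proposition~\ref{prop:lower} there is $c>0$ such that
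$\norm{f_L(x)}_p\ge\exp((\Gamma_0/2+2c)r^L)$ for all large $L$ and all $m$ in this range. By
\eqref{eq:G2}, $\norm{G_L(x)}_p\le C\exp(\Gamma_0r^L/2)$. Now apply \eqref{eq:trivial}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
The function $H$ is finite by \eqref{eq:G1}. It is convex in $1/\lambda$, hence continuous, and
it is positive for $\lambda>1/\Lambda$. The norms $\norm{G_L(x)}_p$ are bounded. For
$1/\Lambda<\lambda'<\lambda$, Proposition~\ref{prop:lower} and \eqref{eq:trivial} show that the
lower limit is at least $H(\lambda')$.

Conversely, Lemma~\ref{lem:fekete} gives
$\WS(f_L,G_L)\le(r^L+1)^d\bigl(C+\sup_{x\in S}\norm{f_L(x)}_p\bigr)$. Let $\lambda''>\lambda$.
Lemma~\ref{lem:laplace} with $\lambda''$ and $s=0$ bounds the upper limit by
$(\lambda''H(\lambda'')+C_2r^{-n})/\lambda$. Let $n\to\infty$, and then let $\lambda'$ and
$\lambda''$ tend to $\lambda$.
\end{proof}

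\begin{proof}[Proof of Corollary~\ref{cor:all}]
By Lemma~\ref{lem:Gamma}, $\Lambda\in(0,\infty]$, so some finite $\lambda$ satisfies
$\lambda\Lambda>1$. The proof of Theorem~\ref{thm:main}(2) uses only this inequality. For $C$
large, $L\ge\frac1r\log_rm+C$ implies both $pr^L\ge\lambda M$ and $L\ge L_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Only $q_0,\dots,q_L$ are involved, and these are bounded on $S$. So Lemma~\ref{lem:prop}(1) holds
for $l\le L$, with $\omega=\delta=1$ and with all $\rho_l$ equal to a sufficiently large
$\rho=\rho(L)$. The proofs of Lemma~\ref{lem:basis} and Proposition~\ref{prop:coupling} use
Assumption~\ref{ass} only through that statement. They give
$\norm{\min\{1,\norm P_S\}}_k\le C_{k,L}/\sqrt m$ for $P=f_L-G_L$. By \eqref{eq:crude} with $s=p$
and $\lambda=pr^L$, and by Lemma~\ref{lem:fekete}, the $L^{2p}$ norm of $\norm P_S$ is bounded
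uniformly in $m$. Apply \eqref{eq:holder} with $p'=2p$, using
$\Prob(\norm P_S>1)\le C_Lm^{-p}$.
\end{proof}

\section{Convergence in Law}\label{app:law}

\begin{proof}[Proof of Proposition~\ref{prop:law}]
\emph{Step 1 (persistence).}
Choose $\gamma<1$ and $\delta_0>0$ with $\abs{V'}\le\gamma$ on
$I=[q^*-\delta_0,q^*+\delta_0]$. Fix $n$ such that $q_n(x)$ lies in the interior of $I$. By the
law of large numbers, $\Prob(Q_n\in I)\to1$. There is $s>0$ such that $Q_{l-1}\in I$ and
$\abs{Y_l}_\infty\le s$ imply $Q_l\in I$. By \eqref{eq:Y}, if $c$ is small and $L\le e^{cM}$,
then $\max_{l\le L}\abs{Y_l}_\infty\le s$ with probability tending to one. On these events,
\[
  \abs{Q_L-q^*}\le\gamma^{L-n}\delta_0+C\sum_{n<l\le L}\gamma^{L-l}\abs{Y_l}_\infty .
\]
Since $\E\abs{Y_l}_\infty=O(m^{-1/2})$, we get $Q_L\to q^*$ in probability. The first claim
follows because $f_L(x)$ has the law of $\sqrt{Q_L}\,\xi$.

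\emph{Step 2 (escape).}
Let $R$ be a large constant, and suppose $Q_{l-1}=q\ge R$. If at least half of the
$\abs{\xi_{l,i}}$ exceed $q^{-1/8}$, then $Q_l\ge cq^{3r/4}\ge2q$. By Chebyshev's inequality this
condition fails with probability at most $16q^{-1/8}/m$. Summing a geometric series, a chain that
has reached $[R,\infty)$ at least doubles at every later step, with probability $1-O(1/m)$.

For $l\ge2$ we have $Q_{l-1}\ge\tau_c^2>0$. So there is $C_3$ such that
$\abs{\xi_{l,1}}\ge C_3\sqrt M$ forces $Q_l\ge R$. These events are independent, and each has
probability at least $e^{-C_4M}$. If $C>C_4$ and $L\ge e^{CM}$, one of them occurs before layer
$L/2$ with probability tending to one. Hence $\Prob(Q_L\ge2^{L/2})\to1$.
\end{proof}

\end{document}
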